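\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\bx}{{\mathbf x}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\bh}{{\mathbf h}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\be}{{\mathbf e}}
\newcommand{\bd}{{\mathbf d}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Generic and lifted Gaussian comparisons -- a proof by the triangle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

Let $G$ be a standard Gaussian matrix and let $\bx$ range over a finite set. Stojnic showed that the expected log-partition function of $\pm\|G\bx\|$ is monotone along an interpolation to a decoupled process. He also proved a lifted version for powers of the partition function. We give a short, self-contained proof of these results. Each term in the derivative along the interpolation has the form $\E\,\xi q(\xi)$, where $\xi$ is a single standard normal variable and $q$ is monotone by the triangle inequality. The comparisons therefore need no integration by parts, no second derivatives, and no approximation of the norm. One scalar integration by parts then recovers the exact formulas for the derivatives. The proof covers finite sets on and off the unit sphere, both signs, all dimensions, all positive temperatures, and all real lifting exponents.

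\vspace*{0.25in} \noindent {\bf Index Terms: Gaussian processes; comparison principles; interpolation; lifting}.

\section{Introduction}
\label{sec:intro}

A comparison principle replaces a random process by one that is easier to analyze. The basic examples are Slepian's inequality for maxima \cite{Slepian} and Gordon's for minima of maxima \cite{Gordon}. For a Gaussian matrix $G$, comparisons of this kind bound the largest and the smallest value of $\|G\bx\|$ over a set \cite{Chevet,Gordon}. Stojnic \cite{Stojnic} obtained both bounds as limits of one statement: for a finite set of unit vectors, an expected log-partition function is nonincreasing along an interpolation. He extended this to arbitrary finite sets and to powers of the partition function, and he computed the derivative in each case. Theorems \ref{thm:sphere}--\ref{thm:lift} below, with their corollaries, are his results. Our contribution is a simpler proof.

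The proof in \cite{Stojnic} expands the norm in coordinates, integrates by parts five times, and cancels most of the resulting terms. A shorter route is older. Khaoulani \cite{Khaoulani} studied the same interpolation with general $1$-Lipschitz functions in place of the norm, and his main lemma already contains the monotonicity in Theorem \ref{thm:sphere}. He smooths these functions, pairs a difference of covariance matrices with the Hessian of the composite function, and examines the Hessian block by block. This is the simplest earlier argument that we know. It can be streamlined by Gaussian integration by parts, but the smoothing, the multivariate interpolation formula and the Hessian remain. A third route writes the norm as a maximum over a second index, discretizes and softens that maximum, and interpolates the doubly indexed process; see \cite{StojnicBilinear} and, recently, \cite{Bosch}.

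We avoid these steps by looking along one line. Call the exponents in the partition function energies. Up to a positive constant, the velocity of the $i$th energy is the coordinate of the Gaussian data along a certain random unit vector. Along that vector the $i$th energy is constant and, by the triangle inequality, no other energy decreases. So the Gibbs weight of $i$ is a nonincreasing function of the velocity. The velocity is centered, and the sign of the derivative follows.

Two ingredients are borrowed. Regressing on the velocity and concluding by monotonicity is the idea of Kahane's proof of the Slepian--Gordon inequalities \cite{Kahane}, as presented in \cite[Theorem 3.11]{LT}. The independence of position and velocity along a Gaussian interpolation is the device of Maurey and Pisier \cite{Pisier}. Kahane's argument does not apply directly here: the energies are not Gaussian, and the mixed derivatives in the underlying Gaussian coordinates have no fixed sign. What we add is the data-dependent direction (\ref{eq:d}), which removes both obstacles. No comparison theorem is used in the proofs.

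The paper has two parts. Section \ref{sec:general} treats the general comparison, and the whole proof of the main theorem ends with Section \ref{sec:connect}. Section \ref{sec:lift} obtains the lifted comparison by substituting a different function into the same argument.

\section{General concepts}
\label{sec:general}

Fix integers $m,n,l\geq 1$, a number $\beta>0$, a sign $s\in\{-1,1\}$, and unit vectors $\bx_1,\dots,\bx_l\in\R^n$. Let $G\in\R^{m\times n}$, $\bu\in\R^m$, $g\in\R$ and $\bh\in\R^n$ be independent, with i.i.d.\ standard normal entries. (In \cite{Stojnic}, $\bu$ and $g$ are called $\bu^{(2)}$ and $u^{(4)}$.) All norms are Euclidean. For $0\leq t\leq 1$ the interpolating function is
\begin{equation}\label{eq:psi}
\psi(t)=\frac{1}{\beta\sqrt n}\,\E\log\sum_{i=1}^l
e^{\beta\left(s\|\sqrt t\,G\bx_i+\sqrt{1-t}\,\bu\|+\sqrt{1-t}\,\bh^T\bx_i\right)}.
\end{equation}
We regard $\omega=(G,\bu,g,\bh)$ as one standard normal vector in $\R^{mn+m+1+n}$. With $a=\sqrt t$ and $b=\sqrt{1-t}$, set
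\begin{equation}\label{eq:Y}
\bv_i=aG\bx_i+b\bu,\qquad w_i=ag+b\bh^T\bx_i,\qquad Y_i=s\|\bv_i\|+w_i,
\end{equation}
and $Y=(Y_1,\dots,Y_l)$. The term $ag$ is common to all the $Y_i$ and has mean zero. Hence $\psi(t)=\E F(Y)$ for
\begin{equation}\label{eq:lse}
F(y)=\frac{1}{\beta\sqrt n}\log\sum_{p=1}^l e^{\beta y_p},
\qquad\mbox{where}\qquad
\partial_iF(y)=\frac{1}{\sqrt n}\,\frac{e^{\beta y_i}}{\sum_{p} e^{\beta y_p}}.
\end{equation}
Only two evident properties of this function will be used:
\begin{itemize}
\item[(F1)] $F$ is $C^1$, and $F$ and $\nabla F$ grow at most exponentially, that is, they are bounded by $Ce^{C\|y\|}$ for some $C$;
\item[(F2)] $\partial_iF(y)$ is nonincreasing in $y_p$ for every $p\neq i$.
\end{itemize}
So let $F:\R^l\to\R$ be any function satisfying (F1), and put $\Psi(t)=\E F(Y)$.

Fix $t\in(0,1)$. Each $\bv_i$ is a standard normal vector, so almost surely $\be_i=s\bv_i/\|\bv_i\|$ is defined and
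\[
\frac{dY_i}{dt}=\frac{\be_i^T(bG\bx_i-a\bu)+bg-a\bh^T\bx_i}{2ab}=\frac{\xi_i}{\sqrt2\,ab},
\]
where
\begin{equation}\label{eq:d}
\xi_i=\langle\omega,\bd_i\rangle,\qquad
\bd_i=\frac{1}{\sqrt2}\left(b\,\be_i\bx_i^T,\;-a\,\be_i,\;b,\;-a\,\bx_i\right).
\end{equation}
Note that $\bd_i$ is a unit vector and that it depends on $\omega$ only through $\bv_i$. The vector $Y$ is $O(\|\omega\|)$ uniformly in $t$, and on compact subintervals of $(0,1)$ it is Lipschitz in $t$ with constant $O(\|\omega\|)$. By (F1) and dominated convergence, $\Psi$ is continuous on $[0,1]$, and on $(0,1)$
\begin{equation}\label{eq:der}
\Psi'(t)=\frac{1}{\sqrt2\,ab}\sum_{i=1}^l\E\,\xi_i\,\partial_iF(Y).
\end{equation}

\subsection{The sign of $\E\,\xi_i\,\partial_iF(Y)$}
\label{sec:sign}

Fix $i$. We first see how $Y$ varies along $\bd_i$, and then average along that direction.

\medskip
\noindent\textbf{\emph{1) Moving along $\bd_i$.}}
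Replace $\omega$ by $\omega+\lambda\bd_i$, with $\lambda\in\R$. By (\ref{eq:Y}) and (\ref{eq:d}), for every $p$,
\begin{equation}\label{eq:shift}
\bv_p\mapsto\bv_p-\lambda\kappa_{ip}\be_i,\qquad
w_p\mapsto w_p+\lambda\kappa_{ip},\qquad\mbox{where}\quad
\kappa_{ip}=\frac{ab}{\sqrt2}\,(1-\bx_i^T\bx_p)\geq0.
\end{equation}
Since $\kappa_{ii}=0$, the quantities $\bv_i$, $w_i$ and $Y_i$ do not move. For $p\neq i$, raising $\lambda$ by $\delta>0$ adds $\delta\kappa_{ip}$ to $w_p$. By the triangle inequality it changes $s\|\bv_p\|$ by at most $\delta\kappa_{ip}$ in absolute value. Thus
\begin{equation}\label{eq:mono}
\mbox{along the line $\omega+\lambda\bd_i$, $Y_i$ is constant and every other $Y_p$ is nondecreasing.}
\end{equation}

\medskip
\noindent\textbf{\emph{2) Fixing $\bv_i$.}}
Let $K$ be the kernel of the linear map $\omega\mapsto\bv_i$. It is a deterministic subspace, and $\bd_i\in K$ by (\ref{eq:shift}). The projections of $\omega$ on $K$ and $K^\perp$ are independent standard normal vectors in these subspaces, and the second one determines $\bv_i$. Conditionally on the second, $\bd_i$ is therefore a fixed unit vector of $K$, so $\xi_i$ is standard normal and independent of $\omega_i=\omega-\xi_i\bd_i$. Also, $\omega_i$ and $\omega$ have the same projection on $K^\perp$. Hence, given $\omega_i$, the vector $\bd_i$ is fixed and $\xi_i$ is standard normal.

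Given $\omega_i$, define
\[
q_i(\lambda)=\partial_iF\big(Y(\omega_i+\lambda\bd_i)\big),\qquad\mbox{so that}\qquad \partial_iF(Y)=q_i(\xi_i).
\]
If (F2) holds, then $q_i$ is nonincreasing by (\ref{eq:mono}). Since $\xi_i$ is centered,
\begin{equation}\label{eq:sign}
\E\big[\xi_i\,\partial_iF(Y)\,\big|\,\omega_i\big]
=\E\big[\xi_i\,\big(q_i(\xi_i)-q_i(0)\big)\,\big|\,\omega_i\big]\leq0.
\end{equation}

\subsection{The comparison principle}
\label{sec:connect}

We have proved the following.

\begin{proposition}\label{prop:mono}
Let $\bx_1,\dots,\bx_l$ be unit vectors, let $s\in\{-1,1\}$, and let $F$ satisfy (F1) and (F2). Then $\Psi(t)=\E F(Y)$ is nonincreasing on $[0,1]$.
\end{proposition}
\begin{proof}
The function $\Psi$ is continuous on $[0,1]$, and $\Psi'\leq0$ on $(0,1)$ by (\ref{eq:der}) and (\ref{eq:sign}).
\end{proof}

\begin{theorem}[{\cite[Theorem 1]{Stojnic}}]\label{thm:sphere}
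For all unit vectors $\bx_1,\dots,\bx_l\in\R^n$, all $m\geq1$, $\beta>0$ and $s\in\{-1,1\}$, the function $\psi$ in (\ref{eq:psi}) is nonincreasing on $[0,1]$. In particular, $\psi(0)\geq\psi(t)\geq\psi(1)$.
\end{theorem}
\begin{proof}
Apply Proposition \ref{prop:mono} to the function (\ref{eq:lse}).
\end{proof}

\subsection{The value of the derivative}
\label{sec:value}

The same line also gives the exact derivative. Suppose that $F$ is $C^2$ and that $F$ and its first and second derivatives grow at most exponentially. We do not assume (F2), which was used only in (\ref{eq:sign}). Given $\omega_i$, the function $q_i$ is locally Lipschitz, and $q_i$ and $q_i'$ grow at most exponentially. Integration by parts against the standard normal density on $\R$ gives
\[
\E\big[\xi_i\,q_i(\xi_i)\,\big|\,\omega_i\big]=\E\big[q_i'(\xi_i)\,\big|\,\omega_i\big].
\]
The value $\lambda=\xi_i$ corresponds to the point $\omega$, where almost surely no $\bv_p$ vanishes. By (\ref{eq:shift}), the derivative of $Y_p$ in $\lambda$ at that point is $\kappa_{ip}(1-\be_i^T\be_p)$. So
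\begin{equation}\label{eq:qprime}
q_i'(\xi_i)=\sum_{p\neq i}\kappa_{ip}\,(1-\be_i^T\be_p)\,\partial_p\partial_iF(Y).
\end{equation}

\begin{proposition}\label{prop:exact}
Let $\bx_1,\dots,\bx_l$ be unit vectors and $s\in\{-1,1\}$. Let $F$ be $C^2$, with $F$ and its first and second derivatives of at most exponential growth. Then, for $0<t<1$,
\begin{equation}\label{eq:exact}
\Psi'(t)=\frac12\sum_{i\neq p}(1-\bx_i^T\bx_p)\,
\E\big[(1-\be_i^T\be_p)\,\partial_p\partial_iF(Y)\big],
\end{equation}
where the sum is over ordered pairs. Moreover, $\Psi(t)=\Psi(0)+\int_0^t\Psi'(\tau)\,d\tau$ for $0\leq t\leq1$.
\end{proposition}
\begin{proof}
Substituting (\ref{eq:qprime}) into (\ref{eq:der}) gives (\ref{eq:exact}). Its right side is bounded on $(0,1)$, and $\Psi$ is continuous on $[0,1]$. So $\Psi$ is Lipschitz and is the integral of its derivative.
\end{proof}

\subsection{Arbitrary finite sets}
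\label{sec:offsphere}

Now let $\bx_1,\dots,\bx_l\in\R^n$ be arbitrary. Write $\bx_i=r_i\hat\bx_i$, where $r_i=\|\bx_i\|$ and $\hat\bx_i$ is a unit vector, chosen arbitrarily if $\bx_i=0$. From here on $\bv_i$, $\be_i$ and $Y_i$ are built from the $\hat\bx_i$. The energies are
\begin{equation}\label{eq:H}
H_i(t)=s\big\|\sqrt t\,G\bx_i+\sqrt{1-t}\,r_i\bu\big\|+\sqrt t\,r_ig+\sqrt{1-t}\,\bh^T\bx_i=r_iY_i.
\end{equation}
Set
\begin{equation}\label{eq:psiM}
A_i=e^{\beta r_iY_i},\qquad Z=\sum_{i=1}^lA_i,\qquad \psi_M(t)=\frac{1}{\beta\sqrt n}\,\E\log Z.
\end{equation}
For unit vectors, $\psi_M=\psi$. In general the lengths $r_i$ can be absorbed into $F$. Indeed, view $A_i$ and $Z$ as functions of $Y$ and take $F=(\beta\sqrt n)^{-1}\log Z$. Then
\begin{equation}\label{eq:logder}
\partial_iF=\frac{r_iA_i}{\sqrt n\,Z},\qquad
\partial_p\partial_iF=-\frac{\beta\,r_ir_pA_iA_p}{\sqrt n\,Z^2}\quad(p\neq i).
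\end{equation}
All first and second derivatives of $F$ are bounded, so the growth conditions hold. The first formula in (\ref{eq:logder}) shows (F2).

\begin{theorem}[{\cite[Theorem 2]{Stojnic}}]\label{thm:general}
For all $\bx_1,\dots,\bx_l\in\R^n$, all $m\geq1$, $\beta>0$ and $s\in\{-1,1\}$, the function $\psi_M$ in (\ref{eq:psiM}) is nonincreasing on $[0,1]$.
\end{theorem}
\begin{proof}
Apply Proposition \ref{prop:mono} to this $F$ and the unit vectors $\hat\bx_i$.
\end{proof}

The display in the statement of \cite[Theorem 2]{Stojnic} omits the factor $r_i$ in front of $\bu$. This is a misprint, since the factor is present in the definition of $\psi_M$ and in the proof there. It is also necessary: without it, $l=1$, $s=1$ and $r_1=2$ give the increasing function $\sqrt{1+3t}\;\E\|\bu\|/\sqrt n$.

To state the derivative, put
\begin{equation}\label{eq:R}
D_{ip}=\|\bx_i\|\|\bx_p\|-\bx_i^T\bx_p\geq0,\qquad
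R=\sum_{i,p=1}^l D_{ip}\,\frac{A_iA_p}{Z^2}\left(1-\frac{\bv_i^T\bv_p}{\|\bv_i\|\|\bv_p\|}\right)\geq0.
\end{equation}
Call the set $\{\bx_1,\dots,\bx_l\}$ \emph{degenerate} if all the $D_{ip}$ vanish, that is, if it lies on one ray from the origin. In that case $R=0$. Suppose instead that some $D_{ip}>0$, and let $0<t<1$. Corresponding coordinates of $\bv_i$ and $\bv_p$ have correlation $1-t(1-\hat\bx_i^T\hat\bx_p)\in(-1,1)$, so the pair $(\bv_i,\bv_p)$ has a positive density on $\R^{2m}$. Thus $\bv_i^T\bv_p<0$, and hence $R>0$, with positive probability.

\begin{corollary}\label{cor:general}
In the setting of Theorem \ref{thm:general}, and so also in that of Theorem \ref{thm:sphere},
\[
\psi_M'(t)=-\frac{\beta}{2\sqrt n}\,\E R\quad(0<t<1),\qquad
\psi_M(t)=\psi_M(0)+\int_0^t\psi_M'(\tau)\,d\tau\quad(0\leq t\leq1).
\]
The function $\psi_M$ is constant if the set is degenerate, and strictly decreasing otherwise.
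\end{corollary}
\begin{proof}
Insert (\ref{eq:logder}) into Proposition \ref{prop:exact}, and use $r_ir_p(1-\hat\bx_i^T\hat\bx_p)=D_{ip}$, $D_{ii}=0$ and $s^2=1$. The last claim follows from the discussion of $R$.
\end{proof}

\subsection{$\beta\rightarrow\infty$}
\label{sec:limit}

Let $M(t)=\max_iH_i(t)$. Then
\begin{equation}\label{eq:sandwich}
M(t)\leq\frac1\beta\log Z\leq M(t)+\frac{\log l}{\beta}.
\end{equation}
Letting $\beta\to\infty$ in Theorem \ref{thm:general} shows that $\E M(t)$ is nonincreasing. Comparing the endpoints gives
\[
\E\max_i\big(s\|G\bx_i\|+\|\bx_i\|g\big)\leq\E\max_i\big(s\|\bx_i\|\|\bu\|+\bh^T\bx_i\big).
\]
These are the forms of Slepian's principle ($s=1$) and Gordon's principle ($s=-1$) derived in \cite{Stojnic}.

\section{Lifting}
\label{sec:lift}

Keep the notation of Section \ref{sec:offsphere}. Lifting replaces the logarithm of the partition function by a power. For $c_3\in\R$ set
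\begin{equation}\label{eq:psistar}
\psi_*(t)=\E Z^{c_3}=\E\Big(\sum_{i=1}^le^{\beta H_i(t)}\Big)^{c_3}.
\end{equation}
This is the function differentiated in \cite[Section 3]{Stojnic}. The first display of $\psi_*$ there omits the factor $r_i$ in front of $g$, which makes no difference for unit vectors.

\subsection{The derivative and the lifted comparison}

Take $F=Z^{c_3}$, again as a function of $Y$. Then
\begin{equation}\label{eq:powder}
\partial_iF=c_3\beta r_iA_iZ^{c_3-1},\qquad
\partial_p\partial_iF=-c_3(1-c_3)\beta^2r_ir_pA_iA_pZ^{c_3-2}\quad(p\neq i).
\end{equation}
Since $A_i\leq Z$, the function $F$ and all its first and second derivatives are bounded by a constant times $Z^{c_3}$. They grow at most exponentially, because $|\log Z|\leq\log l+\beta\max_i r_i|Y_i|$.

\begin{theorem}[{\cite[Theorem 3]{Stojnic}}]\label{thm:lift}
For all $\bx_1,\dots,\bx_l\in\R^n$, all $m\geq1$, $\beta>0$, $s\in\{-1,1\}$ and $c_3\in\R$, with $R$ as in (\ref{eq:R}),
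\[
\psi_*'(t)=-\frac{\beta^2c_3(1-c_3)}{2}\,\E\big[Z^{c_3}R\big]\quad(0<t<1),\qquad
\psi_*(t)=\psi_*(0)+\int_0^t\psi_*'(\tau)\,d\tau\quad(0\leq t\leq1).
\]
\end{theorem}
\begin{proof}
Insert (\ref{eq:powder}) into Proposition \ref{prop:exact}, as in the proof of Corollary \ref{cor:general}.
\end{proof}

\begin{corollary}\label{cor:lift}
In the setting of Theorem \ref{thm:lift}, $\psi_*$ is nonincreasing on $[0,1]$ if $0\leq c_3\leq1$, and nondecreasing if $c_3\leq0$ or $c_3\geq1$. It is constant if $c_3\in\{0,1\}$ or the set is degenerate. In every other case $\psi_*'(t)\neq0$ for all $0<t<1$.
\end{corollary}
\begin{proof}
The first formula in (\ref{eq:powder}) shows that $F$ satisfies (F2) if $0\leq c_3\leq1$, and that $-F$ does otherwise. So the monotonicity follows from Proposition \ref{prop:mono} alone. The other claims follow from Theorem \ref{thm:lift} and the discussion after (\ref{eq:R}).
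\end{proof}

The strict signs asserted in \cite[Corollary 3]{Stojnic} thus hold exactly for nondegenerate sets. The weak inequalities hold for every finite set and every $\beta>0$, and so they pass to any limit in $\beta$.

\subsection{$\beta\rightarrow\infty$}

Fix $c>0$ and take $c_3=c/\beta$ with $\beta>c$. By (\ref{eq:sandwich}), $e^{cM(t)}\leq Z^{c_3}\leq l^{c/\beta}e^{cM(t)}$. Hence $\psi_*(t)\to\E e^{cM(t)}$ as $\beta\to\infty$.

\begin{corollary}\label{cor:liftlimit}
For all $\bx_1,\dots,\bx_l\in\R^n$, $s\in\{-1,1\}$ and $c>0$, the function $\E e^{cM(t)}$ is nonincreasing on $[0,1]$. In particular,
\[
\E\,e^{c\max_i(s\|G\bx_i\|+\|\bx_i\|g)}\leq\E\,e^{c\max_i(s\|\bx_i\|\|\bu\|+\bh^T\bx_i)}.
\]
\end{corollary}
\begin{proof}
Let $\beta\to\infty$ in Corollary \ref{cor:lift}.
\end{proof}

For unit vectors the left side equals $e^{c^2/2}\,\E e^{c\max_is\|G\bx_i\|}$. Jensen's inequality then gives the lifted Slepian and Gordon bounds of \cite{Stojnic},
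\[
\E\max_i s\|G\bx_i\|\leq\frac1c\log\E\,e^{c\max_i(s\|\bu\|+\bh^T\bx_i)}-\frac c2.
\]

\section{Conclusion}

The general and lifted comparisons of \cite{Stojnic} both come from (\ref{eq:mono}): in the direction that measures the velocity of one energy, that energy stays fixed and the others do not decrease. The comparisons need only this fact and the mean zero of one normal variable. The exact derivatives are obtained by differentiating along the same line. The sign $s$ plays no part in the argument, because the triangle inequality bounds the change of a norm from both sides. This explains why a single proof gives both the max and the minmax principle in this setting.

\end{document}
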